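# THE RELAXED PROJECTION AS A HIDDEN PROXIMAL STEP FOR THE LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed projection uses a halfspace built either at the current iterate (Fukushima) or after the gradient step (Dong, Ke, He and Qin). We show that, for the $\ell_1$ norm and a prescribed length of the halfspace step, the second choice behaves like a proximal step. For the LASSO with $n$ unknowns, $m$ measurements, a constant stepsize and a random starting point, its rounded iterates have the ergodic rate of the proximal gradient method, down to an error proportional to $m$ rather than $n$, up to a logarithm. In function space, under a Fourier decay condition and an explicit bound on the constant stepsize, its averages approach the exact solution set in the weak* sense from every starting point. With Fukushima's choice they never do. Under a restricted isometry condition, the second choice also admits stepsizes beyond the classical limit. With a random start and successively halved step lengths, it recovers sparse signals from Gaussian measurements in $\sqrt{n/m}$ iterations, up to logarithms. The relaxed CQ algorithms, started at zero, need at least a constant multiple of $n/m$.

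**Keywords.** Relaxed projection; Subgradient method; Proximal gradient method; LASSO; Split feasibility problem.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space and let $C=\{x:c(x)\le 0\}$, where $c$ is convex and continuous. Given $f:\mathscr H\to\mathscr H$, the variational inequality asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$
The gradient projection method projects $u^k=x^k-\gamma_kf(x^k)$ onto $C$. A relaxed projection method projects it onto a halfspace
$$\{x:c(v^k)+\langle\xi^k,x-v^k\rangle\le0\},\qquad \xi^k\in\partial c(v^k). \tag{1.2}$$
Fukushima [1] took $v^k=x^k$, as do the relaxed CQ algorithms [2, 3]. Dong, Ke, He and Qin [4] took $v^k=u^k$; see also [5, 6].

Two matters are left open in [4]. The method there is motivated by an experiment with a constant stepsize, but the convergence theorem for (1.1) needs vanishing steps. Moreover, the new halfspace is faster on the LASSO in the experiments, but the theory does not distinguish it from the old one.

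We study both matters for $c(x)=\|x\|_1-\tau$ and $f(x)=A^*(Ax-b)$. We set $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$.

**Algorithm 1.1.** (Relaxed projection with prescribed depth)

**Step 0:** Choose $x^0$ and $\theta\in\{0,1\}$, and set $k=0$.

**Step 1:** Set $r^k=Ax^k-b$ and $u^k=x^k-\gamma_kA^*r^k$. Let $v^k=u^k$ if $\theta=0$, and $v^k=x^k$ if $\theta=1$.

**Step 2:** Set $\xi^k=\operatorname{sgn}v^k$ and $x^{k+1}=u^k-\lambda_k\xi^k$. Increase $k$ and return to Step 1.

We call $\lambda_k\ge0$ the *depth*. Step 2 is the projection onto (1.2) for the level $\tau=\langle\xi^k,u^k\rangle-\lambda_k\|\xi^k\|^2$. Holding the level fixed gives the method of [4] for $\theta=0$ and that of [1] for $\theta=1$. We prescribe the depth instead. The choice $\gamma_k=\gamma$, $\lambda_k=\gamma\alpha$ corresponds to the LASSO in penalized form,
$$\min_x\ \Phi_0(x)=\tfrac12\|Ax-b\|^2+\alpha\|x\|_1. \tag{1.3}$$

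For $A\in\mathbb R^{m\times n}$, the theory of subgradient methods [7] leaves an error term of order at least $\gamma\alpha^2n$ for either value of $\theta$. Convergence of sign steps to a neighborhood of a sparse solution is shown in [8]. For sharp problems, suitable decreasing steps give linear convergence, with an iteration bound quadratic in the condition number [9, 10]. These arguments use only the size of the oscillation caused by the subgradients. We use its cancellation and obtain the following results.

(i) For $\theta=0$, any matrix $A$, any $\gamma<2/\|A\|^2$ and a random start, the factor $n$ can be replaced by $m$ times a logarithm. This holds on average over the iterations, for the residuals and for the objective at the rounded iterates. For $\theta=1$ and $\gamma<1/\|A\|^2$, the same estimate holds for a different objective (Theorem 4.3).

(ii) In function space, under Assumption 2.3 and an explicit bound on $\gamma$, the error disappears for $\theta=0$. From every start, all weak* cluster points of the averages solve (1.3) over measures. For $\theta=1$, none does (Theorem 4.5).

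(iii) Under a restricted isometry condition, the method with $\theta=0$, a random start and halved depths recovers sparse signals with long steps (Theorem 5.4). For Gaussian matrices it needs $\sqrt{n/m}$ iterations up to logarithms. The algorithms of [3, 4], started at zero, need at least a constant multiple of $n/m$ (Corollary 6.2).

The uniform distribution of the error of a one-bit feedback loop is classical in quantization theory [11], as is the use of dither [12]. The proof of (iii) also uses continuation [13] and a restricted isometry argument familiar from iterative thresholding [14]. The ingredient that appears to be new is a Fejér inequality for the explicit sign step, in which the squared distance to a lattice is subtracted from the usual Lyapunov function.

Section 2 collects the tools and Section 3 explains the mechanism. Section 4 treats constant stepsizes. Section 5 gives applications to variational inequalities and sparse recovery, and Section 6 contains the lower bounds.

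## 2. Preliminaries and Assumptions

Throughout, $\mathscr H=L^2(\Omega,\mu)$ for a finite measure $\mu$. Counting measure gives $\mathscr H=\mathbb R^n$. The operator $A:\mathscr H\to\mathbb R^m$ is bounded, linear and nonzero, and $L=\|A\|^2$. The letter $K$ denotes an absolute constant, which may change from line to line.

Fix $\lambda>0$. Let $[t]$ be the point of $2\lambda\mathbb Z$ nearest to $t\in\mathbb R$, with ties broken toward zero, and let $q(t)=t-[t]$. Thus $|q(t)|\le\min\{\lambda,|t|\}$. Both maps act pointwise on $\mathscr H$.

**Definition 2.1.** Given $x^0$, we say that $x\in\mathscr H$ has *phase* $\eta\in\mathbb R^m$ if $x-x^0-A^*\eta$ takes almost all its values in $2\lambda\mathbb Z$, or almost all its values in $\lambda+2\lambda\mathbb Z$. We put
$$\mathcal E(\eta)=\sup\{\|Aq(x)\|:x\text{ has phase }\eta\}.$$

Adding $A^*\zeta$ to a point adds $\zeta$ to its phase. Subtracting $\lambda\xi$, where $\xi$ has values $\pm1$, does not change the phase.

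**Lemma 2.2.** *Let $\mathscr H=\mathbb R^n$, and let the coordinates of $x^0$ be independent and uniformly distributed modulo $2\lambda$. For $B>0$ and $\nu\in(0,1)$, put*
$$t=m\log\big(28n(1+B\|A\|/\lambda)\big)+\log(1/\nu). \tag{2.1}$$
*With probability at least $1-\nu$, every $x$ having a phase of norm at most $B$ satisfies*
$$\|Aq(x)\|\le6\lambda\|A\|\sqrt t,\qquad \big|\|q(x)\|_1-n\lambda/2\big|\le2\lambda\sqrt{nt}. \tag{2.2}$$

*Proof.* Take a $\lambda/(n\|A\|)$-net of the ball of radius $B$ in $\mathbb R^m$ with at most $(1+2nB\|A\|/\lambda)^m$ points. Take also a $\frac12$-net of the unit sphere with at most $5^m$ points.

For $\eta$ in the first net and $j\in\{0,1\}$, the vector $\bar q=q(x^0+j\lambda\mathbf 1+A^*\eta)$ is uniform on $[-\lambda,\lambda]^n$. Each of the following events has probability at most $e^{-t}$:

- $\langle\zeta,A\bar q\rangle>\lambda\|A\|\sqrt{2t}$, for a given $\zeta$ in the second net;
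- $|\|\bar q\|_1-n\lambda/2|>\lambda\sqrt{nt}$;
- the number $X$ of indices with $|\bar q_i|\ge\lambda-\lambda/n$ exceeds $t+2$.

The first two bounds follow from Hoeffding's inequality, and the third from $\mathbb Ee^X\le e^{e-1}$. By (2.1) and the union bound, none of these events occurs with probability at least $1-\nu$. In that case $\|A\bar q\|\le2\lambda\|A\|\sqrt{2t}$ for every $\bar q$.

Let $x$ have a phase of norm at most $B$, and take $\bar q$ for the nearest net point and the appropriate $j$. Outside the $X$ exceptional indices, $q(x)$ and $\bar q$ differ by at most $\lambda/n$. Hence $\|q(x)-\bar q\|\le\lambda+2\lambda\sqrt{t+2}$. Since $t\ge3$, the first estimate follows. The second follows because $|q|$ is periodic and $1$-Lipschitz. □

In function space the random start is replaced by the following condition.

**Assumption 2.3.** The space $\Omega$ is compact and metric, and $\mu$ is a Borel measure with full support. Moreover, $Ax=\int xa\,d\mu$ for a continuous $a:\Omega\to\mathbb R^m$ such that
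$$\int e^{i\langle\eta,a\rangle}d\mu\to0\quad\text{as }\|\eta\|\to\infty .$$

This holds if the distribution of $a$ has a density. It also holds on a compact interval with Lebesgue measure if $a$ is real analytic and $1,a_1,\dots,a_m$ are linearly independent [15, Chapter VIII].

**Lemma 2.4.** *Let Assumption 2.3 hold and let $x^0\in\mathscr H$. If $w^k$ has phase $\eta_k$ and $\|\eta_k\|\to\infty$, then $q(w^k)\rightharpoonup0$. Consequently $\mathcal E(\eta)\to0$ as $\|\eta\|\to\infty$. Moreover, for $p\neq0$, every set on which $A^*p$ is constant is $\mu$-null.*

*Proof.* Note that $A^*\eta=\langle\eta,a\rangle$. We first show that
$$\int\phi\, e^{iA^*\eta}d\mu\to0\quad\text{as }\|\eta\|\to\infty,\qquad\text{for all }\phi\in L^1(\mu). \tag{2.3}$$
By conditioning on $a$, we may assume that $\phi$ is a function of $a$. Such functions are $L^1$-limits of trigonometric polynomials in $a$, for which (2.3) follows from the assumption. The last assertion of the lemma follows by taking for $\phi$ the indicator of the set in question and letting $\eta$ run along $\mathbb Rp$.

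By (2.3) and uniform approximation by trigonometric polynomials,
$$\int\phi\,\psi(w^k)\,d\mu\to\bar\psi\int\phi\,d\mu$$
for each continuous $2\lambda$-periodic function $\psi$ with mean $\bar\psi$. There are such functions $\psi,\chi$ with $|q-\psi|\le\chi$ everywhere, $\bar\psi=0$, and $\bar\chi$ arbitrarily small. Hence $\int\phi\, q(w^k)\,d\mu\to0$. The assertion on $\mathcal E$ follows because $A$ has finite rank. □

## 3. Motivations

With a constant stepsize, convergence in norm cannot be expected. Suppose that $A\in\mathbb R^{m\times n}$ has full row rank and that its row space contains no sign vector. This holds almost surely for a Gaussian matrix with $m<n$. A limit $\bar x$ of Algorithm 1.1 satisfies $\gamma A^*(b-A\bar x)=\bar\lambda\xi$ for some sign vector $\xi$, where $\bar\lambda=\lim\lambda_k$. Hence $\bar\lambda=0$ and $A\bar x=b$. This is impossible for a fixed positive depth. For a fixed level it requires a solution of $Ax=b$ in $C$.

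So the iterates oscillate, and the following example suggests where the oscillation is centered.

**Example 3.1.** Let $U$ be uniform on $[-\lambda,\lambda]$, let $y\in\mathbb R$, and let $S_\lambda(y)=(|y|-\lambda)_+\operatorname{sgn}y$ be the proximal map of $\lambda|\cdot|$. Then
$$y+U-\lambda\operatorname{sgn}(y+U)\quad\text{has the same law as}\quad S_\lambda(y)+U .$$
Indeed, if $|y|>\lambda$, the whole interval $[y-\lambda,y+\lambda]$ is translated. Otherwise its negative and nonnegative parts are moved to $[y,\lambda)$ and $[-\lambda,y]$.

If the gradient did not see $U$, the means would therefore obey
$$y^{k+1}=S_\lambda(y^k-\gamma f(y^k))\quad(\theta=0),\qquad y^{k+1}=S_\lambda(y^k)-\gamma f(y^k)\quad(\theta=1).$$
The first recursion is the proximal gradient method, while the second has different fixed points. This is only a heuristic, since the oscillation does enter the gradient and destroys independence.

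**Question.** Do the actual iterates behave like these two recursions?

We answer it by means of the function
$$V_y(x)=\tfrac12\|x-y\|^2-\tfrac12\|q(x)\|^2 .$$

**Lemma 3.2.** *Let $x,x',y,v\in\mathscr H$, $d\in\mathbb R^m$ and $\gamma>0$.*

(i) $V_y(x')\ge V_y(x)+\langle[x]-y,x'-x\rangle$.

(ii) *If $\xi=\operatorname{sgn}v$ and $z=[v-\lambda\xi]$, then $\langle\xi,z\rangle=\|z\|_1$.*

(iii) *$V_y(x)\ge-\lambda\|y\|_1$. If $|x|\le\lambda$, then $V_y(x)\le\frac12\|y\|^2+\lambda\|y\|_1$.*

(iv) *If $\|Aq(\cdot)\|\le\varepsilon$ on the segment from $x$ to $x-\gamma A^*d$, then*
$$V_y(x-\gamma A^*d)\le V_y(x)-\gamma\langle d,A(x-y)\rangle+\tfrac12\gamma^2L\|d\|^2+\gamma\varepsilon\|d\|.$$

*Proof.* (i) We have $V_y(x')\ge\frac12\|x'-y\|^2-\frac12\|x'-[x]\|^2$, with equality at $x'=x$. The right side is affine in $x'$, with gradient $[x]-y$.

(ii) Pointwise, $\xi(v-\lambda\xi)\ge-\lambda$. Rounding is odd and nondecreasing, and $[-\lambda]=0$. Hence $\xi z\ge0$.

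(iii) At points where $|q(x)|\ge|x-y|$, we have
$$q(x)^2-(x-y)^2\le2\lambda(|x|-|x-y|)\le2\lambda|y|.$$
At the other points the left side is negative. If $|x|\le\lambda$, then $V_y(x)=\frac12\|y\|^2-\langle x,y\rangle$.

(iv) Expand the first square in $V_y$, and use
$$\tfrac12\|q(x)\|^2-\tfrac12\|q(x-\gamma A^*d)\|^2=\gamma\int_0^1\langle Aq(x-t\gamma A^*d),d\rangle\,dt .\qquad\square$$

By (ii), the subgradient computed *before* the sign step is also a subgradient at the rounded point *after* it. This is the relation that defines a proximal step.

## 4. The Relaxed Projection Algorithm with a Constant Stepsize

In this section $\gamma_k=\gamma>0$ and $\lambda_k=\lambda=\gamma\alpha$ with $\alpha>0$. We assume that
$$\kappa:=1-\tfrac12(1+\theta)\gamma L>0.$$
Put
$$w^k=v^k-\lambda\xi^k,\qquad z^{k+1}=[w^k],\qquad \eta^k=-\gamma\sum_{j<k}r^j .$$
Then $x^k$ has phase $\eta^k$. For $\theta=0$, $z^k$ is simply the rounded iterate $[x^k]$. The algorithm itself never rounds.

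Given $p\in\mathbb R^m$ with $|A^*p|\le\alpha$, we write
$$G(z)=\alpha\|z\|_1+\langle p,Az\rangle\ge0,\qquad d^k=r^k-p,\qquad \tilde x^k=x^k+\theta\gamma A^*p,$$
$$\varepsilon_k=\sup\{\mathcal E(\eta):\|\eta-\eta^k\|\le\gamma(\|p\|+\|d^k\|)\}.$$

**Lemma 4.1.** *For every $y\in\mathscr H$, and for arbitrary vectors $r^k$ in Step 1,*
$$\frac{V_y(\tilde x^{k+1})-V_y(\tilde x^k)}{\gamma}+G(z^{k+1})\le G(y)-\langle d^k,A(\tilde x^k-y)\rangle+(1-\kappa)\|d^k\|^2+3\varepsilon_k\|d^k\|. \tag{4.1}$$

*Proof.* Write $d=d^k$, $z=z^{k+1}$ and $V=V_y$. Every point on the segments used below has a phase in the ball that defines $\varepsilon_k$. By Lemma 3.2(ii),
$$\langle z-y,\alpha\xi^k+A^*p\rangle\ge G(z)-G(y). \tag{4.2}$$
Let $x'=\tilde x^k-\gamma A^*d$. By Lemma 3.2(iv),
$$V(x')\le V(\tilde x^k)-\gamma\langle d,A(\tilde x^k-y)\rangle+\tfrac12\gamma^2L\|d\|^2+\gamma\varepsilon_k\|d\|. \tag{4.3}$$

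*Case 1: $\theta=0$.* Here $w^k=\tilde x^{k+1}$ and $x'-w^k=\gamma(\alpha\xi^k+A^*p)$. Lemma 3.2(i) and (4.2) give
$$V(\tilde x^{k+1})+\gamma(G(z)-G(y))\le V(x').$$
Now apply (4.3).

*Case 2: $\theta=1$.* Here $x'-w^k=\gamma(\alpha\xi^k+A^*p)-\gamma A^*d$, so the same argument gives
$$V(w^k)-\gamma\langle d,A(z-y)\rangle+\gamma(G(z)-G(y))\le V(x').$$
Also $\tilde x^{k+1}=w^k-\gamma A^*d$ and $\|A(w^k-z)\|\le\varepsilon_k$. Lemma 3.2(iv) therefore yields
$$V(\tilde x^{k+1})\le V(w^k)-\gamma\langle d,A(z-y)\rangle+\tfrac12\gamma^2L\|d\|^2+2\gamma\varepsilon_k\|d\|.$$
Combining these two inequalities with (4.3) gives (4.1). □

We now identify the problem that each method solves. Define
$$\Phi_\theta(y)=\tfrac12\big\langle Ay-b,(I+\theta\gamma AA^*)^{-1}(Ay-b)\big\rangle+\alpha\|y\|_1 .$$
For $\theta=0$ this is (1.3). Under Assumption 2.3 we minimize over finite signed measures, as in [16]. In that setting $\|\cdot\|_1$ is the total variation, and $x\in\mathscr H$ is identified with $x\mu$. A minimizer exists by weak* compactness.

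In either setting, let $y^*$ be a minimizer, and take
$$p=(I+\theta\gamma AA^*)^{-1}(Ay^*-b).$$
The optimality conditions are $|A^*p|\le\alpha$ and $G(y^*)=0$. Comparison with $y=0$ gives
$$\tfrac12\|p\|^2+\alpha\|y^*\|_1\le\tfrac12\|b\|^2. \tag{4.4}$$

**Lemma 4.2.** *If $y\in\mathscr H$ and $\|Ay-Ay^*\|\le\delta$, then*
$$\frac\kappa2\|d^k\|^2+G(z^{k+1})\le\frac{V_y(\tilde x^k)-V_y(\tilde x^{k+1})}\gamma+G(y)+\frac{(3\varepsilon_k+\delta)^2}{2\kappa}. \tag{4.5}$$
*Furthermore,*
$$\Phi_\theta(z^{k+1})-\Phi_\theta(y^*)\le G(z^{k+1})+\tfrac32\big(\|d^{k+1}\|^2+\|d^k\|^2+\varepsilon_k^2\big). \tag{4.6}$$

*Proof.* The definition of $p$ gives $d^k=A(\tilde x^k-y^*)$. Thus $\langle d^k,A(\tilde x^k-y)\rangle\ge\|d^k\|^2-\delta\|d^k\|$, and (4.5) follows from (4.1) and Young's inequality.

Expanding the quadratic part of $\Phi_\theta$ at $y^*$ gives
$$\Phi_\theta(z)-\Phi_\theta(y^*)\le G(z)+\tfrac12\|A(z-y^*)\|^2.$$
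Finally,
$$A(z^{k+1}-y^*)=d^{k+1}+\theta\gamma AA^*d^k-Aq(w^k),$$
where $\theta\gamma L<1$ and $\|Aq(w^k)\|\le\varepsilon_k$. This proves (4.6). □

**Theorem 4.3.** *Let $\mathscr H=\mathbb R^n$ and $\kappa>0$, and let $x^0$ be uniform on $[-\lambda,\lambda]^n$. For $N\ge1$ and $\nu\in(0,1)$, put*
$$T=m\log\big(2nN(1+\|A\|\|b\|/\alpha)\big)+\log(1/\nu).$$
*With probability at least $1-\nu$,*
$$\frac1N\sum_{k=1}^N\Big(\Phi_\theta(z^k)-\min\Phi_\theta+\|Ax^k-b-p\|^2\Big)\le\frac K{\kappa^2}\left(\frac{\|y^*\|^2+\gamma\|b\|^2}{\gamma N}+\gamma^2\alpha^2L\,T\right). \tag{4.7}$$

*Proof.* Since $r^{k+1}=(I-\gamma AA^*)r^k-\lambda A\xi^k$, we have $\|r^k\|\le\|b\|+(k+1)\lambda\sqrt{Ln}$. Also $\|p\|\le\|b\|$. Hence the phases that define $\varepsilon_0,\dots,\varepsilon_N$ have norm at most
$$B=\gamma(N+2)^2\big(\|b\|+\lambda\sqrt{Ln}\big).$$
For this $B$, the number $t$ in (2.1) is at most $KT$. By Lemma 2.2, with probability at least $1-\nu$ we have $\varepsilon_k\le\varepsilon:=K\lambda\sqrt{LT}$ for all $k\le N$.

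Let $V=V_{y^*}$. Since $q(x^0)=x^0$, we have $\|Ax^0\|\le\varepsilon$. Lemma 3.2(iv) with $d=-\theta p$ then gives
$$V(\tilde x^0)\le V(x^0)+\lambda\|y^*\|_1+\tfrac32\gamma\|p\|^2+\gamma\varepsilon^2 .$$
By Lemma 3.2(iii) and (4.4),
$$V(\tilde x^0)-\inf V\le\tfrac12\|y^*\|^2+\tfrac32\gamma\|b\|^2+\gamma\varepsilon^2 .$$
Sum (4.5) over $k=0,\dots,N$ with $y=y^*$ and $\delta=0$, and apply (4.6). □

**Remark 4.4.** (i) For $\theta=0$, the last term on the left of (4.7) is $\|A(x^k-y^*)\|^2$. The term $\|y^*\|^2/(\gamma N)$ is, up to a constant, the standard bound for the proximal gradient method started at zero [17]. The remaining error $\gamma^2\alpha^2LT$ is at most $2\gamma\alpha^2T$.

(ii) Some condition on $x^0$ is needed. Take $A=n^{-1/2}(1,\dots,1)$, $b=0$, $\gamma=1$, $\theta=0$ and $x^0=0$. Then $x^k=-\alpha\mathbf 1$ and $\|Ax^k\|^2=\alpha^2n$ for all $k\ge1$.

(iii) If $AA^*=LI$, the minimizers of $\Phi_1$ are the LASSO solutions for the weight $(1+\gamma L)\alpha$. In effect, Fukushima's choice divides the gradient step by $1+\gamma L$.

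In function space the error vanishes, and no randomness is needed.

**Theorem 4.5.** *Let Assumption 2.3 hold and put $\bar a=\max_\Omega\|a\|$. Suppose that*
$$0<\alpha\le\bar a\|b\|,\qquad 0<\gamma\le\frac1{8\bar a^2\mu(\Omega)} .$$
*For every $x^0\in\mathscr H$, the averages $\frac1N\sum_{k=1}^Nx^k$ are bounded in total variation. Each of their weak\* cluster points has the form*
$$y-\theta\gamma(A^*p)\mu,\qquad y\in\operatorname{argmin}\Phi_\theta. \tag{4.8}$$
*The same holds for the iterates $x^k$ along a set of indices of density one. If $\theta=0$, all these cluster points minimize $\Phi_0$. If $\theta=1$, none does.*

The condition on $\alpha$ excludes only problems whose solution is zero.

*Proof.* For each $\delta>0$ there is $y\in\mathscr H$ with $\|y\|_1\le\|y^*\|_1$ and $\|Ay-Ay^*\|\le\delta$. To find it, partition $\Omega$ into finitely many small Borel sets, and spread the $y^*$-mass of each uniformly over a small ball centered in it. Then $G(y)\le\delta\|p\|$. Average (4.5) over $k<N$, let $N\to\infty$ using Lemma 3.2(iii), and then let $\delta\to0$. We obtain
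$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\Big(\frac\kappa2\|d^k\|^2+G(z^{k+1})\Big)\le\frac9{2\kappa}\limsup_{k\to\infty}\varepsilon_k^2 . \tag{4.9}$$

We first use (4.9) to show that the phases tend to infinity. Since $L\le\bar a^2\mu(\Omega)$, we have $\gamma L\le1/8$ and $\kappa\ge7/8$. The bound $|q|\le\lambda$ gives $\varepsilon_k\le\lambda\bar a\mu(\Omega)\le\alpha/(8\bar a)$.

If $y^*\ne0$, then $G(y^*)=0$ gives $\|p\|\ge\alpha/\bar a$. If $y^*=0$, then $\|p\|\ge\|b\|/(1+\gamma L)\ge8\alpha/(9\bar a)$. In both cases (4.9) implies
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\|d^k\|\le\frac{3\alpha}{7\bar a}<\frac{\|p\|}2,\qquad \|d^k\|=O(\sqrt k).$$
Therefore $\|\eta^k\|\ge\gamma k\|p\|/2$ for large $k$, while the balls defining $\varepsilon_k$ have radii $O(\sqrt k)$. By Lemma 2.4, $\varepsilon_k\to0$ and $q(w^k)\rightharpoonup0$.

The right side of (4.9) is thus zero. By (4.6), the nonnegative numbers
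$$\Phi_\theta(z^{k+1})-\min\Phi_\theta+\|d^k\|^2$$
tend to zero in Cesàro mean, and hence along a set of density one. By convexity, the averages of the $z^k$ also form a minimizing sequence. Minimizing sequences are bounded in total variation, and their weak* cluster points are minimizers. Now (4.8) follows from
$$x^{k+1}=z^{k+1}+q(w^k)-\theta\gamma A^*(p+d^k).$$

For either value of $\theta$, a minimizer of $\Phi_\theta$ is concentrated on $\{|A^*p|=\alpha\}$, with the corresponding $p\ne0$. This set is $\mu$-null by Lemma 2.4, so all minimizers are singular with respect to $\mu$. For $\theta=1$, the absolutely continuous part of (4.8) has a density that is nonzero almost everywhere. Hence (4.8) does not minimize $\Phi_0$. □

## 5. Some Applications

In this section $\mathscr H=\mathbb R^n$ and $\theta=0$.

### 5.1. Variational inequalities and the split feasibility problem

Let $g:\mathbb R^m\to\mathbb R^m$ be firmly nonexpansive, and let $f(x)=A^*g(Ax)$. The choice $g=I-P_Q$ gives the operator of the split feasibility problem. Suppose that $-f(x^*)\in\alpha\,\partial\|\cdot\|_1(x^*)$ for some $\alpha>0$. Then $x^*$ solves (1.1) on the $\ell_1$ ball of radius $\|x^*\|_1$.

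**Theorem 5.1.** *Run Algorithm 1.1 with $r^k=g(Ax^k)$, a constant stepsize $0<\gamma<2/L$, depth $\lambda=\gamma\alpha$, and $x^0$ uniform on $[-\lambda,\lambda]^n$. Let $t$ be given by (2.1) with*
$$B=\gamma N\big(\|g(Ax^*)\|+\sqrt L(\|x^*\|+2N\lambda\sqrt n)\big).$$
*With probability at least $1-\nu$,*
$$\frac1N\sum_{k<N}\|g(Ax^k)-g(Ax^*)\|^2\le\frac{\|x^*\|^2+4\lambda\|x^*\|_1}{\kappa\gamma N}+\frac{324\,\gamma^2\alpha^2L\,t}{\kappa^2}.$$

*Proof.* Take $p=g(Ax^*)$ and $y=x^*$. Then $G(y)=0$ and $\langle d^k,A(x^k-x^*)\rangle\ge\|d^k\|^2$. The map $I-\gamma f$ is nonexpansive, so
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+2\lambda\sqrt n.$$
Hence the phases defining $\varepsilon_0,\dots,\varepsilon_{N-1}$ have norm at most $B$. Lemma 4.1 again gives (4.5) with $\delta=0$. Sum this inequality and apply Lemmas 2.2 and 3.2(iii). □

### 5.2. Sparse recovery with long steps

**Assumption 5.2.** We have $1\le s\le m/2\le n/2$, and $\big|\|Ah\|^2-\|h\|^2\big|\le\|h\|^2/64$ for all $2s$-sparse $h$.

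**Algorithm 5.3.** Given $R>0$ and an integer $J\ge1$, put $\ell=J+\log n$ and
$$\gamma=\frac{c_0}{\|A\|}\sqrt{\frac s{m\ell}},\qquad\alpha_j=\frac{2^{-j}R}{7\sqrt s},$$
where $c_0\le1/4$ is a small absolute constant.

**Step 0:** Draw $x^0$ uniformly from $[-\gamma\alpha_0,\gamma\alpha_0]^n$, and set $j=0$.

**Step 1:** Perform $\lceil2/\gamma\rceil$ iterations of Algorithm 1.1 with stepsize $\gamma$ and depth $\gamma\alpha_j$.

**Step 2:** Perform one iteration with stepsize $0$ and depth $\gamma\alpha_{j+1}$. Increase $j$. Stop if $j=J$, and otherwise return to Step 1.

**Theorem 5.4.** *Let Assumption 5.2 hold. With probability at least $1-n^{-m}$ over $x^0$, the following is true for every $s$-sparse $x^*$ with $\|x^*\|\le R$ and every $b$ with $\|b-Ax^*\|\le2^{-J}R/35$. Algorithm 5.3 stops after at most $KJ\|A\|\sqrt{m\ell/s}$ iterations at a point $x$ with*
$$\|x-x^*\|\le2^{1-J}R .$$

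*Proof.* The iteration count is immediate. The columns of $A$ have squared norms in $[63/64,65/64]$, so $63n/(64m)\le\|A\|^2\le2n$. In particular,
$$\gamma\le\tfrac12\sqrt{s/n}. \tag{5.1}$$

*The random event.* For each $j<J$, the coordinates of $x^0$ are uniform modulo $2\gamma\alpha_j$. Apply Lemma 2.2 with $\lambda=\gamma\alpha_j$, $B=13R$ and $\nu=e^{-m\ell}$. Since $B\|A\|/\lambda=91\cdot2^j\|A\|^2\sqrt{m\ell}/c_0$, we have $t\le m\ell(K+\log(1/c_0))$. For $c_0$ small enough, (2.2) gives
$$\|Aq(x)\|\le\alpha_j\sqrt s/10 \tag{5.2}$$
whenever $x$ has a phase of norm at most $13R$ for the depth $\gamma\alpha_j$. The probability that this fails for some $j$ is at most $Je^{-m\ell}\le n^{-m}$. We assume from now on that it does not fail.

A phase for the depth $\lambda$ is also a phase for the depth $\lambda/2$. Hence, at every stage, $x^k$ has phase $-\sum_{i<k}\gamma_ir^i$.

*Two norms.* Let $\|\zeta\|_{[s]}$ be the Euclidean norm of the $s$ entries of $\zeta$ that are largest in absolute value, and let $\|\cdot\|_{(s)}$ be the dual norm [18]. The unit ball of $\|\cdot\|_{(s)}$ is the convex hull of the $s$-sparse unit vectors. This norm is monotone in the absolute values of the entries. It dominates the Euclidean norm and equals it on $s$-sparse vectors. Assumption 5.2 gives
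$$\|(I-A^*A)h\|_{[s]}\le\tfrac1{64}\|h\|_{(s)},\qquad\|Ah\|\le1.01\|h\|_{(s)},\qquad\|A^*e\|_{[s]}\le1.01\|e\|. \tag{5.3}$$

*The invariant.* Let $S$ be the support of $x^*$. In stage $j$ write $\alpha=\alpha_j$ and $\lambda=\gamma\alpha$. For the current iterate $x$, define $\beta\in\mathbb R^n$ by
$$\beta_i=\begin{cases}|x_i-x_i^*|+\lambda,&i\in S,\\ |x_i|,&i\notin S,\ |x_i|>\lambda,\\ 0,&\text{otherwise.}\end{cases}$$
We prove by induction that
$$\|\beta\|_{(s)}\le8\alpha\sqrt s, \tag{5.4}$$
and that each residual used in Step 1 has norm at most $17\alpha\sqrt s$. Initially $\beta$ is supported on $S$ and $\|\beta\|\le R+2\lambda\sqrt s$, so (5.4) holds.

Consider an iteration of Step 1 at which (5.4) holds. By the bounds on the earlier residuals, the phase of $x$ has norm at most
$$17\gamma\lceil2/\gamma\rceil\sqrt s\,\sum_{j\ge0}\alpha_j\le13R.$$
Thus (5.2) applies. Put
$$h=[x]-x^*,\qquad e=Aq(x)+Ax^*-b,\qquad\zeta=(I-A^*A)h-A^*e .$$
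Then $Ax-b=Ah+e$, and the gradient step is $u=x-\gamma h+\gamma\zeta$. We have $|h_i|\le2\beta_i$ and $\|e\|\le\alpha\sqrt s/5$. By (5.3),
$$\|Ax-b\|\le17\alpha\sqrt s,\qquad\|\zeta\|_{[s]}\le\tfrac12\alpha\sqrt s. \tag{5.5}$$
In particular, the set $D=\{i:|\zeta_i|>\alpha/2\}$ has at most $s$ elements.

Let $\beta^+$ belong to the next iterate. For $i\in S$,
$$u_i-x_i^*=(1-\gamma)(x_i-x_i^*)+\gamma q(x_i)+\gamma\zeta_i.$$
The sign step moves this by $\lambda$. Since $\gamma\le\frac12$, we obtain
$$\beta_i^+\le(1-\gamma)\beta_i+\gamma(|\zeta_i|+2\alpha). \tag{5.6}$$

For $i\notin S$ we claim that
$$\beta_i^+\le(1-\gamma)\beta_i+\gamma|\zeta_i|\mathbf 1_D(i). \tag{5.7}$$
We may suppose that $\beta_i^+>0$. Then $|u_i|>2\lambda$ and $\beta_i^+=|u_i|-\lambda$.

- If $|x_i|\le\lambda$, then $h_i=0$ and $|u_i|\le\lambda+\gamma|\zeta_i|$. Hence $i\in D$ and $\beta_i^+\le\gamma|\zeta_i|$.
- If $|x_i|>\lambda$, then $|x_i-\gamma[x_i]|=|x_i|-\gamma|[x_i]|\le(1-\gamma)\beta_i+\gamma\lambda$. Hence $\beta_i^+\le(1-\gamma)\beta_i+\gamma(|\zeta_i|-\alpha/2)$.

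This proves (5.7). From (5.5)–(5.7),
$$\|\beta^+\|_{(s)}\le(1-\gamma)\|\beta\|_{(s)}+3\gamma\alpha\sqrt s .$$
So (5.4) persists, and at the end of Step 1 we have $\|\beta\|_{(s)}\le(3+5\exp(-2))\alpha\sqrt s<4\alpha\sqrt s$.

Step 2 replaces $x$ by $x-\frac\lambda2\operatorname{sgn}x$ and $\lambda$ by $\lambda/2$. It maps $[-\lambda,\lambda]$ into $[-\lambda/2,\lambda/2]$ and increases no $\beta_i$. Therefore (5.4) holds with $\alpha/2$ in place of $\alpha$, which completes the induction.

At termination, (5.1) and (5.4) give
$$\|x-x^*\|\le\|\beta\|+\gamma\alpha_J\sqrt n\le9\alpha_J\sqrt s\le2^{1-J}R .\qquad\square$$

## 6. Comparison with the Relaxed CQ Algorithms

In this section Assumption 5.2 holds, $x^*$ is $s$-sparse, $R=\|x^*\|>0$ and $b=Ax^*$. Let $\sigma^2>0$ be the smallest eigenvalue of $AA^*$.

**Proposition 6.1.** *Consider Algorithm 1.1 with either value of $\theta$ and arbitrary stepsizes. Suppose that $\|x^0\|_\infty$ and all depths are at most $\bar\lambda=R/(4\sqrt s)$. If $\|x^N-x^*\|\le R/2$, then*
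$$\sum_{k<N}\|u^k-x^k\|\ge\sigma R/5 .$$

*Proof.* Let $\Delta^k=u^k-x^k$. Since $|t-\lambda_k\operatorname{sgn}t|\le\max\{|t|,\bar\lambda\}$, iteration $k$ increases $\max\{|x_i|,\bar\lambda\}$ by at most $|\Delta_i^k|$. On the support $S$ of $x^*$ this gives
$$R/2\le\|x_S^N\|\le R/4+\sum_{k<N}\|\Delta_S^k\|.$$
As $\Delta^k$ lies in the range of $A^*$, (5.3) gives $\|\Delta^k_S\|\le1.01\|\Delta^k\|/\sigma$. □

Now let $A$ have independent $N(0,1/m)$ entries, with $n\ge16m$ and $s=\lfloor c_1m/\log(en/m)\rfloor\ge1$ for a small absolute constant $c_1$. By [19, Chapter 9], with probability at least $1-Ke^{-m/K}$,
$$\text{Assumption 5.2 holds and}\quad\tfrac12\sqrt{n/m}\le\sigma\le\|A\|\le\tfrac32\sqrt{n/m}. \tag{6.1}$$

The relaxed CQ algorithms compared in [4] are its Algorithms 5.2 and 5.3. For $Q=\{b\}$ they are Algorithm 1.1 with a fixed level and the stepsize $\gamma_k=\rho_k\|r^k\|^2/(2\|A^*r^k\|^2)$. We take $\tau=\|x^*\|_1$ and $0<\rho_k\le\bar\rho<4$.

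**Corollary 6.2.** *Suppose that (6.1) holds.*

(i) *For $0<\epsilon\le1/2$ and $J=1+\lceil\log_2(1/\epsilon)\rceil$, with probability at least $1-n^{-m}$ our Algorithm 5.3 reaches $\|x-x^*\|\le\epsilon R$ within*
$$K\sqrt{\frac nm\,\log\frac{en}m\,\log\frac n\epsilon}\ \log\frac1\epsilon$$
*iterations.*

(ii) *Started at zero, both relaxed CQ algorithms need at least $\dfrac{4-\bar\rho}{100\bar\rho}\cdot\dfrac nm$ iterations to reach $\|x-x^*\|\le R/2$.*

*Proof.* Part (i) follows from Theorem 5.4. For (ii), both halfspaces contain $x^*$, so
$$\|x^{k+1}-x^*\|^2+n\lambda_k^2\le\|u^k-x^*\|^2=\|x^k-x^*\|^2-\frac{4-\rho_k}{\rho_k}\|u^k-x^k\|^2 .$$
Hence $\lambda_k\le R/\sqrt n\le\bar\lambda$ and $\sum_k\|u^k-x^k\|^2\le\bar\rho R^2/(4-\bar\rho)$. Apply Proposition 6.1 and the Cauchy–Schwarz inequality. □

By (5.5), our Algorithm 5.3 satisfies $\|u^k-x^k\|\le R$. Any run with this property and the hypotheses of Proposition 6.1 needs at least $\sigma/5$ iterations. Within that class, (i) is therefore optimal up to logarithms.

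The long steps depend on where the halfspace is built.

**Proposition 6.3.** *Let $\gamma$ be as in Algorithm 5.3, and suppose that $\Gamma=\gamma\sigma^2$ satisfies $\Gamma\ge5$ and $\Gamma^2\ge\|A\|$. On the event of Theorem 5.4, Algorithm 5.3 run with $\theta=1$ ends with $\|Ax-b\|\ge2^JR$.*

Under (6.1), the conditions on $\Gamma$ hold once $\sqrt{n/m}\ge K\ell\log(en/m)$.

*Proof.* The points $x^0$ and $w^0=x^0-\gamma\alpha_0\operatorname{sgn}x^0$ have phase zero and are fixed by $q$. By (5.2), $\|Ax^0\|$ and $\|Aw^0\|$ are at most $R/70$. Also $0.99R\le\|b\|\le1.01R$. Since $r^1=Aw^0-b-\gamma AA^*r^0$,
$$\|r^1\|\ge(0.97\Gamma-1.03)R\ge\Gamma R/2.$$

By (5.1), each sign step changes the residual by at most $\|A\|R/7\le\Gamma^2R/7$. Thus, if $\|r^k\|\ge\Gamma R/2$, an iteration of Step 1 gives
$$\|r^{k+1}\|\ge(\Gamma-1)\|r^k\|-\Gamma^2R/7\ge\tfrac12\Gamma\|r^k\|.$$
Each stage contains at least three such iterations. After them the residual has norm at least $\Gamma^2R/4$, so Step 2 retains at least $3/7$ of it. As $(5/2)^3\cdot3/7>2$, the result follows. □

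**Remark 6.4.** Our Algorithm 5.3 can also be read as the method of [4] with the fixed level $\tau=\|x^*\|_1$ and a relaxation parameter. Let (6.1) and the event of Theorem 5.4 hold, and let $n/(m\ell)\to\infty$. In the notation of that proof, $u=x^*+q(x)+h+(u-x)$, where
$$\|h\|_1\le16\alpha s=o(n\lambda),\qquad\|u-x\|_1\le17\lambda\|A\|\sqrt{ns}=o(n\lambda).$$
Also $\|x^*+q(x)\|_1$ differs from $\tau+\|q(x)\|_1$ by at most $2\lambda s$. By (2.2), $c(u)=(\frac12+o(1))n\lambda$. Hence
$$x^{k+1}=u^k+\omega_k(P_{T_k}u^k-u^k),$$
where $T_k\supset C$ is the halfspace of [4]. Here $\omega_k=2+o(1)$ in Step 1 and $\omega_k=1+o(1)$ in Step 2.

## 7. Concluding Remarks

For the $\ell_1$ norm and prescribed depths, the two relaxed projections behave differently. The halfspace built after the gradient step acts as a proximal step, up to an oscillation that the measurement operator almost annihilates. Under the stated assumptions, this gives exact weak* limits with a constant stepsize and, up to logarithms, a square-root saving in sparse recovery. Fukushima's halfspace leads to a different limit problem and fails with the same long steps.

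The proofs rely on the lattice generated by the sign vectors. They do not cover other constraint functions, or the depths produced by exact projection at a fixed level. Whether Theorem 4.5 has an analogue for those depths remains open. The comparison in Section 6 is among halfspace methods only, and methods that apply thresholding directly [13, 14] can be faster.
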